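# Identifiability of the Sampling Distribution in Random Hypothesis Subspace Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Hypothesis Subspace Sampling (RHSS) draws $k$ hypotheses independently and fits the labels by least squares in their span. We ask when two sampling distributions give the same learner, and answer the question for all distributions and all $k$. Let $r$ be the dimension of the smallest subspace that almost surely contains a sampled prediction vector. For any single $k<r$, the laws of the training error, taken one label vector at a time, determine the law of the line spanned by a prediction vector. No density, moment or general position assumption is needed. In particular, the law of the span of $k$ i.i.d. vectors determines the law of their directions. For $k\ge r$, two distributions give the same learner exactly when their directions agree modulo every subspace of positive probability. The main tool is a negative correlation inequality for the sampled hypotheses, conditioned on the residual they leave on Gaussian labels.

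## 1. Introduction

Randomized learners replace part of an optimization by sampling. RHSS (Cao & Lan, 2022) does this for an arbitrary hypothesis class: it samples $k$ hypotheses from a distribution $D$ and optimizes only their linear combination. Once $k$ is fixed, $D$ is the only design choice.

Two parts of that work raise the question of how much this choice matters. Its analysis assumes that the sampled span is spread uniformly over a covering of the Grassmannian, without saying which distributions produce a uniform span. Its experiments find similar performance for Gaussian, uniform, Laplace and Bernoulli sampling. Since a subspace does not record the vectors that generated it, quite different distributions might produce exactly the same learner.

Rescaling the hypotheses certainly changes nothing. Our main contribution is to show that, for $k<r$, nothing else is lost (Theorem 4.7). The simplest nontrivial case says that a distribution in the plane, not carried by a line, is determined by the law of the affine hull of two independent samples. To our knowledge, even this case has not been stated before.

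There are two difficulties. The map from $D$ to the law of the span is nonlinear, of degree $k$. Also, prediction vectors of random networks often have singular laws, to which the usual change of variables does not apply. We handle both by running RHSS on Gaussian labels and conditioning on the residual. For two samples from an arbitrary measure, we find the exact form of the conditional law. From it we derive a negative correlation inequality for every $k$, whose equality case gives the theorem.

We then characterize uniform spans, show that no finite number of error moments suffices for identification, and settle the remaining range $k\ge r$ (Theorem 4.11).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 gives the analysis, Section 5 applies it to three model families, and Section 6 concludes. Supporting proofs are in the appendices.

## 2. Related Work

### 2.1. Grassmannian Distributions

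The span of i.i.d. centered Gaussian vectors has an explicit density, which determines the covariance up to scale. This family is studied by Chikuse (1990) and Auderset et al. (2008). Our result is nonparametric, and it uses only the laws of distances to the span.

### 2.2. Random Projection

Many random projections perform almost identically in high dimensions (Oymak & Tropp, 2018). Epperly & Webber (2026) identify minimax optimal embeddings and give further evidence of this universality. We describe when the agreement can be exact for spans of i.i.d. vectors.

### 2.3. Volume-Weighted Spans

The closest classical result weights each $k$-tuple of unit vectors by the volume it spans. The resulting measure on subspaces determines the projection volumes of a zonoid, so Aleksandrov's projection theorem recovers the directional distribution. This underlies uniqueness results for Poisson hyperplane processes (Schneider & Weil, 2008; Hug et al., 2015). RHSS has no such weight. The volume is not a function of the span, so the weight cannot simply be restored.

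### 2.4. Monge–Ampère Equations

For $k=n-1$, the law of the normal to the span is formally the complex Monge–Ampère measure of $a\mapsto\int\log|\langle a,u\rangle|\,\mu(du)$, where $\mu$ is the law of a sampled direction. Dinew (2008), extending a theorem of Calabi, proves uniqueness for this equation when the measure vanishes on pluripolar sets. Without that condition, uniqueness can fail. Our theorem has no such condition and covers every codimension. We use no pluripotential theory, but Step (ii) of our proof follows the pattern of Dinew's Corollary 2.2.

### 2.5. Log-Concave Polynomials and Conformal Densities

Our correlation inequality is an analogue, for general measures, of the log-concavity of matroid basis polynomials (Anari et al., 2019; Brändén & Huh, 2020). We borrow the spectral induction of Oppenheim (2018), which Anari et al. also use. The new work is in its two inputs, the two-sample case and a connectivity property. To obtain them for singular measures, we adapt Patterson's (1976) idea of taking limits of weighted measures at a critical exponent.

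## 3. The Identifiability Problem for RHSS

Fix inputs $x_1,\dots,x_n$ and $k\ge1$. A *sampler* $D$ is a distribution on hypotheses, and $\tilde h=[h(x_1),\dots,h(x_n)]^T$ is the prediction vector of $h\sim D$. RHSS draws $k$ independent copies and forms $V=\operatorname{span}(\tilde h_1,\dots,\tilde h_k)$. Its training error on labels $y\in\mathbb R^n$ is

$$er(y)=\tfrac1n\operatorname{dist}(y,V)^2 .$$

The sampler is held fixed as $y$ varies.

**Definition 3.1.** Two samplers are *$k$-equivalent* if, for each $y\in\mathbb R^n$, they give $er(y)$ the same law.

Let $\mathcal P$ be the compact space of lines through the origin, each represented by a unit vector. The *direction law* of $D$ is the measure

$$\mu(A)=\Pr\{\tilde h\ne0,\ \mathbb R\tilde h\in A\},\qquad A\subseteq\mathcal P .$$

It determines the law of $V$ for every $k$.

We identify a subspace $S$ with the set of its lines. The *rank* of a finite measure $m$ on $\mathcal P$ is the dimension of the smallest subspace carrying it. The *quotient* $m_S$ is the image of $m|_{\mathcal P\setminus S}$ under orthogonal projection onto $S^\perp$, and likewise for signed measures. We say $D$ *charges* $S$ if $\Pr\{\tilde h\in S\}>0$, where $S=\{0\}$ is allowed.

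## 4. Theoretical Analysis

### 4.1. Preliminaries

Let $g$ be a standard Gaussian vector independent of $V$, and let

$$B=P_{V^\perp}\,g$$

be the residual of RHSS on the labels $g$. The first lemma converts training errors into information about $B$. It is proved in Appendix A.

**Lemma 4.1.**

*(i) For any random subspace $V$, the laws of $\operatorname{dist}(y,V)$, $y\in\mathbb R^n$, determine the joint law of $(B,\dim V)$. They also determine $\Pr\{V\subseteq S\}$ for every subspace $S$.*

*(ii) If a finite signed measure $\sigma$ on $\mathcal P$ satisfies $\int N(0,I-uu^T)\,\sigma(du)=0$, then $\sigma=0$.*

Let $m$ be a finite measure on $\mathcal P$ of rank greater than $k$. In the *$(m,k)$-model*, lines $U_1,\dots,U_k$ are drawn from $m^{\otimes k}$, restricted to linearly independent tuples and normalized. Then $B$ is formed from their span. Let $\gamma_m$ be the distribution of $B$ before normalization. Let $\kappa_b$ be the conditional law of $(U_1,\dots,U_k)$ given $B=b$, which is symmetric for almost every $b$.

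For $k\ge2$, conditioning on one line gives a smaller model. The following property is immediate from the definitions.

**(R)** The law of $U_k$ has the same null sets as $m$. Given $U_k=z$, the projections $\bar U_1,\dots,\bar U_{k-1}$ onto $z^\perp$, together with $B$, follow the $(m_z,k-1)$-model, and $m_z$ has rank greater than $k-1$. Given these variables as well, $U_1,\dots,U_{k-1}$ are independent, each following $m|_{\mathcal P\setminus z}$ conditioned on its projection.

To describe $\kappa_b$ we use the differentiation theorem for measures (Mattila, 1995, Theorem 2.12 and Corollary 2.14).

**Theorem 4.2.** *Let $\rho$ be a finite Borel measure on $\mathbb R^N$ and $F\in L^1(\rho)$. For $\rho$-almost every $b$, the $\rho$-average of $F$ over $\{x:\|x-b\|\le t\}$ tends to $F(b)$ as $t\to0$, and $\liminf_{t\to0}t^{-N}\rho\{x:\|x-b\|\le t\}>0$.*

Fix $b$, and let $W\perp b$ be a subspace of dimension $k-1$. For $u\notin W$ and $\tau>0$, put

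$$d_W(u)=\operatorname{dist}(u,W),\qquad \theta_W(u)=\frac{|\langle b,u\rangle|}{d_W(u)},\qquad L_W(\tau)=\int_{\mathcal P\setminus W}e^{-\tau\theta_W^2}\,dm .$$

Let $K_W^\tau$ be the probability measure $e^{-\tau\theta_W^2}\,m|_{\mathcal P\setminus W}/L_W(\tau)$. We call $W$ *regular* for $b$ if

- $\liminf_{\tau\to\infty}\tau^{1/2}L_W(\tau)>0$, and
- as $\tau\to\infty$, $K_W^\tau$ converges weakly to a probability measure $K_W$ with $K_W(W)=0$.

For a tuple $(u_1,\dots,u_k)$, write $W_i=\operatorname{span}\{u_j:j\ne i\}$.

**Lemma 4.3.** *For $\gamma_m$-almost every $b$, the following holds under $\kappa_b$. Almost surely every $W_i$ is regular, and $K_{W_i}$ is the conditional law of $U_i$ given the other lines.*

Next we compare different regular subspaces for the same $b$. Write $W\preceq W'$ if there is $C\ge1$ with $L_W(C\tau)\le CL_{W'}(\tau)$ for all $\tau>0$. This relation is reflexive and transitive. We put $W$ and $W'$ in the same *class* if $W\preceq W'$ and $W'\preceq W$.

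**Lemma 4.4.** *Fix $b$ and consider its regular subspaces.*

*(i) If $K_W(W')<1$, then $W\preceq W'$.*

*(ii) Each class has an exponent $\alpha\in[0,1]$ and constants $c_W>0$ such that, for all $W,W'$ in the class,*

$$c_W\,d_W^{-\alpha}K_W=c_{W'}\,d_{W'}^{-\alpha}K_{W'}\quad\text{on }\mathcal P\setminus(W\cup W'). \tag{1}$$

These two lemmas are proved in Appendices B and C. For two samples they determine the form of $\kappa_b$. Let $d(u,v)=\sqrt{1-\langle u,v\rangle^2}$, which is a metric on $\mathcal P$, and read $d(u,v)^0$ as $\mathbf 1\{u\ne v\}$.

**Lemma 4.5.** *Let $k=2$. For almost every $b$, one of the following holds.*

*(a) There is a line $z$ such that, $\kappa_b$-almost surely, exactly one of $U_1,U_2$ equals $z$.*

*(b) $\kappa_b(du,dv)=d(u,v)^\alpha M(du)M(dv)$ for a finite measure $M$ and some $\alpha\in[0,1]$.*

*Consequently, if $\varphi$ is bounded and $\int\varphi(u)\,d\kappa_b=0$, then $\int\varphi(u)\varphi(v)\,d\kappa_b\le0$. If equality holds and $|\varphi|\equiv1$, then $\kappa_b$ is a product measure.*

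The proof is in Appendix D. For a measure with a density, the classical Blaschke–Petkantschin formula gives form (b) with exponent $n-2$ when one conditions on $V$. Conditioning on $B$ keeps the exponent at most one, and this is what yields the inequality.

The last lemma, proved in Appendix E, extends the inequality to all $k$. On square-integrable functions of $(U_1,B)$, define

$$T\varphi=\mathbb E[\varphi(U_2,B)\mid U_1,B],\qquad \Pi\varphi=\mathbb E[\varphi(U_1,B)\mid B].$$

By symmetry, $T$ is a self-adjoint contraction.

**Lemma 4.6.** *For $k\ge2$, the operator $\Pi-T$ is positive semidefinite. In particular, for every bounded $f$ on $\mathcal P$, almost surely*

$$\mathbb E[f(U_1)f(U_2)\mid B]\le\mathbb E[f(U_1)\mid B]^2. \tag{2}$$

### 4.2. Identifiability of RHSS

**Theorem 4.7.** *Let $D,D'$ be any samplers, with direction laws $\mu,\nu$, and let $r$ be the rank of $\mu$. If $k<r$, then $D$ and $D'$ are $k$-equivalent if and only if $\mu=\nu$.*

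*Proof.* Equal direction laws give equal span laws. We prove the converse in four steps: (i) pass to the residual; (ii) linearize by concavity; (iii) solve the linear problem by induction, up to one fact about quotients; (iv) prove that fact.

**Step (i): Pass to the Residual.**

Put $m=(\mu+\nu)/2$ and $\sigma=(\mu-\nu)/2=fm$, where $|f|\le1$. Since $\Pr\{V\subseteq S\}=\Pr\{\tilde h\in S\}^k$, Lemma 4.1(i) gives

$$\sigma(S)=0\quad\text{for every subspace }S. \tag{3}$$

In particular, $\nu$ and $m$ have rank $r$. Restricting the law of $B$ to the event $\{\dim V=k\}$ gives $\gamma_\mu=\gamma_\nu$. If $k=1$, Lemma 4.1(ii) finishes the proof, so assume $k\ge2$.

**Step (ii): Linearize.**

For $|t|\le1$, let $m_t=m+t\sigma$. With $\kappa_b$ taken in the $(m,k)$-model,

$$\gamma_{m_t}(db)=p_b(t)\,\gamma_m(db),\qquad p_b(t)=\int\prod_{i=1}^k(1+tf(u_i))\,d\kappa_b .$$

For $|t|<1$, put $f_t=f/(1+tf)$, and let $\mathbb E_t$ denote expectation in the $(m_t,k)$-model. Differentiating gives

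$$\frac{p_b'(t)}{p_b(t)}=k\,\mathbb E_t[f_t(U_1)\mid B=b],\qquad \frac{p_b''(t)}{p_b(t)}=k(k-1)\,\mathbb E_t[f_t(U_1)f_t(U_2)\mid B=b].$$

Apply (2) at each rational $t$ and use continuity. For almost every $b$ we get $p_bp_b''\le(1-1/k)(p_b')^2$ on $(-1,1)$, so $p_b^{1/k}$ is concave on $[-1,1]$. Since $\gamma_\mu=\gamma_\nu$, we have $p_b(1)=p_b(-1)$. Hence

$$p_b(t)\ge p_b(1)\qquad\text{for }|t|\le1. \tag{4}$$

The total mass of $\gamma_{m_t}$ has derivative $k\int\sigma(\mathcal P\setminus W)\,dm_t^{\otimes(k-1)}$, where the integral is over linearly independent tuples and $W$ is their span. This is zero by (3). So both sides of (4) have the same $\gamma_m$-integral, and the polynomial $p_b$ is constant for almost every $b$. Its derivative at zero gives

$$\mathbb E[f(U_1)\mid B]=0. \tag{5}$$

**Step (iii): Solve the Linear Problem.**

We claim that in any $(m,k)$-model, in any dimension, a measure $\sigma=fm$ with bounded $f$ that satisfies (3) and (5) is zero. We use induction on $k$. The case $k=1$ is Lemma 4.1(ii).

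Let $k\ge2$. Equation (5) says $\Pi f=0$. Integrating first over $U_1$ and using (3) gives

$$\langle f,Tf\rangle=\mathbb E[f(U_1)f(U_2)]=0 .$$

Thus $\langle f,(\Pi-T)f\rangle=0$, and Lemma 4.6 forces $Tf=\Pi f=0$. By symmetry, $\mathbb E[f(U_1)\mid U_k,B]=0$.

Condition on $U_k=z$. We have $\sigma_z=\bar f\,m_z$, where $\bar f$ is the conditional mean of $f$ given the projection onto $z^\perp$. By (R), $\bar f$ satisfies (5) in the $(m_z,k-1)$-model for $m$-almost every $z$. Also, $\sigma_z(S)=\sigma(S+z)-\sigma(z)=0$ for every subspace $S\subseteq z^\perp$. The induction hypothesis gives

$$\sigma_z=0\quad\text{for }m\text{-almost every }z. \tag{6}$$

It remains to deduce $\sigma=0$ from (3), (6) and $\operatorname{rank}m\ge3$.

**Step (iv): Recover $\sigma$ from Its Quotients.**

Suppose first that $|\sigma|$ is carried by a two-dimensional subspace $S$. Since $m(\mathcal P\setminus S)>0$, some $z\notin S$ has $\sigma_z=0$. Projection onto $z^\perp$ is injective on the lines of $S$, so $\sigma=0$.

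Otherwise $|\sigma|$ has rank at least three. We derive a contradiction in the $(|\sigma|,2)$-model. Let $\varphi=d\sigma/d|\sigma|$, chosen with values $\pm1$. By (6) and (R), $\mathbb E[\varphi(U_1)\mid U_2,B]=0$. So the equality case of Lemma 4.5 holds for almost every $b$, and $U_1,U_2$ are conditionally independent given $B$.

They are also independent, because $|\sigma|$ has no atoms by (3). Hence every bounded $\xi$ satisfies

$$\mathbb E\big[\mathbb E[\xi(U_1)\mid B]^2\big]=\mathbb E[\xi(U_1)\xi(U_2)]=\big(\mathbb E\,\xi(U_1)\big)^2 .$$

This means that $U_1$ is independent of $B$. But $U_1\perp B$ always, so $B$ is almost surely orthogonal to the smallest subspace $R$ carrying $|\sigma|$. Given $V$, the vector $B$ is standard Gaussian in $V^\perp$. Therefore $R\subseteq V$, which is impossible because $\dim V=2$. □

#### 4.2.1. Implications of Theorem 4.7

The training errors at one value $k<r$ determine the law of the span at every other value of $k$. The theorem also shows which samplers satisfy the ideal, rotation-invariant form of the uniformity assumption of Cao & Lan (2022).

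**Corollary 4.8.** *Let $k<n$. The law of $er(y)$ depends only on $\|y\|$ if and only if $\mu$ is rotation invariant. In particular, $V$ is uniform on the Grassmannian $G_{n,k}$ if and only if $\mu$ is the uniform probability measure.*

*Proof.* If the law depends only on $\|y\|$, the sampler is $k$-equivalent to all its rotations. By Lemma 4.1(i), the smallest subspace carrying $\mu$ is rotation invariant. So either $\mu=0$, or $r=n$ and Theorem 4.7 applies. The converse is clear. □

Identifiability also passes to limits, as we show in Appendix F.

**Corollary 4.9.** *Suppose $D$ charges no subspace of dimension at most $k$. If, for every $y$, the law of $er(y)$ under $D_j$ converges weakly to its law under $D$, then the direction laws of $D_j$ converge weakly to that of $D$.*

On the other hand, means and variances of the error cannot identify a sampler, even when they are known for all labels and all $k$.

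**Proposition 4.10.** *For every $n\ge2$ and $p\ge1$, there are two distinct positive continuous densities on $\mathcal P$ that give $er(y)$ the same first $p$ moments for all $y$ and $k$.*

*Proof.* For $k\ge n$, any density gives zero error. For $k<n$, the first $p$ moments are polynomials in $y$ of degree at most $2p$. Their coefficients define a continuous map $F$ from densities to some $\mathbb R^N$. Take an $(N+1)$-dimensional space of continuous functions with mean zero under the uniform measure. The Borsuk–Ulam theorem gives $f$ in this space with $\|f\|_\infty=1/2$ and $F(1+f)=F(1-f)$. □

#### 4.2.2. Extension to Large $k$

The condition $k<r$ is sharp, since all samplers with a density on the same $r$-dimensional subspace produce that subspace once $k\ge r$. The next theorem describes what can still be identified in this range. Its condition does not depend on $k$.

**Theorem 4.11.** *With the notation of Theorem 4.7, let $k\ge r$. The following are equivalent.*

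*(a) $D$ and $D'$ are $k$-equivalent.*

*(b) $\mu_S=\nu_S$ for every subspace $S$ charged by $D$ or $D'$.*

*(c) $D$ and $D'$ give $V$ the same law.*

The proof is in Appendix G.

## 5. Applications

### 5.1. Kernel Ridge Regression (KRR)

RHSS-KRR samples $\tilde h=G\beta$, where $G$ is the Gram matrix and $\beta$ has i.i.d. entries. Suppose $G$ is invertible and $n\ge2$. For centered Gaussian, uniform and Laplace entries, the line of $\beta$ has density proportional to $\|u\|_2^{-n}$, $\|u\|_\infty^{-n}$ and $\|u\|_1^{-n}$, respectively. For symmetric Bernoulli entries its law is atomic.

So the four samplers compared by Cao & Lan (2022) are pairwise inequivalent for every $k<n$. For $k\ge n$, the first three become equivalent and the fourth stays distinct. With Gaussian entries and $k<n$, the span is uniform only when $G$ is a multiple of the identity.

### 5.2. Multi-Layer Perceptron (MLP)

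A network with locally Lipschitz activations and fewer than $n-1$ parameters has a singular direction law. Theorem 4.7 still applies: for $k<r$, a change of architecture or initialization preserves all error laws only if it preserves the direction law.

Some networks satisfy this for every $k$. Take one hidden ReLU layer with independent Gaussian weights and biases, and no output bias. With positive probability all neurons are inactive on all inputs. Thus $\{0\}$ is charged, and Theorem 4.11 recovers $\mu_{\{0\}}=\mu$.

### 5.3. Decision Tree

Fix the labels used to grow the trees, and let $y$ vary only in the least squares step. Bootstrapped trees with leaf means then have finitely many prediction vectors. This is the elementary case: Lemma 4.1(i) recovers the mass of every line, so the direction law is identifiable for every $k$.

## 6. Conclusion

We classified the samplers that give RHSS the same training error laws. Below the rank, the direction law is determined. At or above the rank, exactly its quotients by charged subspaces are determined. The results hold for arbitrary distributions, but they are qualitative. We give no rate in Corollary 4.9 and no bound on the number of runs needed to tell two samplers apart.

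## A. Proof of Lemma 4.1

(i) The identity $\mathbb E\,e^{i\langle B,y\rangle}=\mathbb E\,e^{-\operatorname{dist}(y,V)^2/2}$ determines the law of $B$. Almost surely, $B=0$ exactly when $\dim V=n$.

Given $V$ of dimension $j<n$, the variable $\|B\|^2$ has law $\chi^2_{n-j}$ and is independent of $B/\|B\|$. So for a Borel set $A$ of unit vectors, the distribution of $\|B\|^2$ on the event $\{B\neq 0,\ B/\|B\|\in A\}$ is

$$\sum_{j<n}\Pr\{\dim V=j,\ B/\|B\|\in A\}\;\chi^2_{n-j}.$$

The functions $t^{(n-j)/2-1}e^{-t/2}$ are linearly independent, so the coefficients are determined. This gives the law of $(B,\dim V)$.

Now let $y$ be standard Gaussian in $S^\perp$, independent of $V$. Almost surely, $\operatorname{dist}(y,V)=\|y\|$ exactly when $V\subseteq S$. Averaging over $y$ gives $\Pr\{V\subseteq S\}$.

(ii) Taking Fourier transforms gives $\int e^{\langle u,y\rangle^2/2}\,\sigma(du)=0$ for all $y$. Expanding in $y$ shows that $\int u^{\otimes2p}\,d\sigma=0$ for all $p\ge0$. Even polynomials are dense in $C(\mathcal P)$, so $\sigma=0$. □

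## B. Proof of Lemma 4.3

Condition on all lines except $U_i$. Let $W$ be their span and $N=\dim W^\perp$. Then $U_i$ has law proportional to $m|_{\mathcal P\setminus W}$. Given $U_i=u$, the vector $B$ has law $N(0,I-\bar u\bar u^T)$ in $W^\perp$, where $\bar u=P_{W^\perp}u/d_W(u)$.

Let $q_s$ be the $N(0,sI)$ density on $W^\perp$. The convolution of $N(0,I-\bar u\bar u^T)$ with $q_s$ has density $c(s,b)\,e^{-\tau\theta_W(u)^2}$ at $b$, where

$$\tau=\frac1{2s(1+s)},\qquad c(s,b)=\frac{e^{-\|b\|^2/(2+2s)}}{(2\pi)^{N/2}\,s^{1/2}\,(1+s)^{(N-1)/2}} .$$

Let $\rho$ be the law of $B$ given the other lines. For $\varphi\in C(\mathcal P)$, let $F(b)$ be the conditional mean of $\varphi(U_i)$ given also $B=b$. Then

$$(\rho*q_s)(b)=\frac{c(s,b)L_W(\tau)}{m(\mathcal P\setminus W)},\qquad \frac{((F\rho)*q_s)(b)}{(\rho*q_s)(b)}=\int\varphi\,dK_W^\tau . \tag{7}$$

Take $b$ as in Theorem 4.2. The ball of radius $\sqrt s$ around $b$ shows that $(\rho*q_s)(b)$ stays bounded below as $s\to0$. By (7), $\liminf\tau^{1/2}L_W(\tau)>0$.

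The function $q_s$ is a positive mixture of indicators of centered balls. For fixed $\delta>0$, the balls of radius above $\delta$ have total weight $(2\pi s)^{-N/2}e^{-\delta^2/(2s)}$, which tends to zero. Hence the ratio in (7) tends to $F(b)$.

Apply this to a countable dense set of $\varphi$. For $\rho$-almost every $b$, the measures $K_W^\tau$ then converge to the conditional law of $U_i$, which gives no mass to $W$.

Regularity and $K_W$ are Borel in $(W,b)$, since the limits can be tested along rational $\tau$ on countably many functions. We may therefore integrate over the other lines and then condition on $B$, which gives the statement. □

## C. Proof of Lemma 4.4

(i) Choose $\delta\in(0,1)$ so that the open set $O=\{d_{W'}>\delta\}$ has $K_W(O)>\delta$. Then $K_W^\tau(O)>\delta$ for large $\tau$. On $O\setminus W$ we have $\theta_W(u)\ge|\langle b,u\rangle|\ge\delta\theta_{W'}(u)$. Thus, for large $\tau$,

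$$\delta L_W(\tau)\le L_{W'}(\delta^2\tau).$$

Both functions are positive, bounded and nonincreasing, so enlarging the constant covers all $\tau>0$.

(ii) Fix $W_0$ in the class and define

$$\alpha=\sup\Big\{s\in\mathbb R:\int_1^\infty\tau^{s/2}L_{W_0}(\tau)\,\frac{d\tau}\tau<\infty\Big\}.$$

Boundedness of $L_{W_0}$ gives $\alpha\ge0$, and regularity gives $\alpha\le1$. Every member of the class gives the same value. For $j\ge1$, put

$$\psi_j(\tau)=\min\{\tau^{(\alpha+1/j)/2},\ R_j\tau^{(\alpha-1/j)/2}\},\qquad Z_j(W)=\int_0^\infty L_W(\tau)\psi_j(\tau)\,\frac{d\tau}\tau .$$

Each $Z_j(W)$ is finite, and $Z_j(W_0)\to\infty$ as $R_j\to\infty$. Choose $R_j$ so that $Z_j(W_0)\ge j^2$.

The function $\log\psi_j$ is piecewise linear in $\log\tau$, with slopes $(\alpha\pm1/j)/2$. So for $\lambda\ge1$,

$$\lambda^{(\alpha-1/j)/2}\,\psi_j(\tau)\le\psi_j(\lambda\tau)\le\lambda^{(\alpha+1/j)/2}\,\psi_j(\tau). \tag{8}$$

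If $W\preceq W'$ with constant $C$, substituting $C\tau$ for $\tau$ and using (8) gives $Z_j(W)\le C^2Z_j(W')$. Thus for each $W$ in the class, $Z_j(W)/Z_j(W_0)$ stays in a compact subset of $(0,\infty)$. Let $c_W$ be its limit along one fixed free ultrafilter on $\mathbb N$.

Now define $w_j(t)=\int_0^\infty e^{-\tau t^2}\psi_j(\tau)\,d\tau/\tau$. Then

$$\frac{w_j(\theta_W)\,m|_{\mathcal P\setminus W}}{Z_j(W)}=\int_0^\infty K_W^\tau\;\frac{L_W(\tau)\psi_j(\tau)}{Z_j(W)}\,\frac{d\tau}\tau . \tag{9}$$

For fixed $\tau_0\ge1$, the range $\tau\le\tau_0$ has weight at most $2j\tau_0\,m(\mathcal P)/Z_j(W)$, which tends to zero. So the probability measures (9) converge weakly to $K_W$.

A change of variables and (8) give, for $0<a\le1$,

$$a^{-\alpha+1/j}\,w_j(t)\le w_j(at)\le a^{-\alpha-1/j}\,w_j(t).$$

Take $a=d_W(u)$ and $t=\theta_W(u)$, so that $at=|\langle b,u\rangle|$. Let $\varphi\ge0$ be continuous with compact support in $\mathcal P\setminus W$. Since $d_W$ is bounded below on that support, along the ultrafilter

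$$\frac1{Z_j(W_0)}\int\varphi(u)\,w_j(|\langle b,u\rangle|)\,m(du)\ \longrightarrow\ c_W\int\varphi\,d_W^{-\alpha}\,dK_W .$$

The left side does not involve $W$. Taking $\varphi$ supported away from both $W$ and $W'$ proves (1). □

## D. Proof of Lemma 4.5

Fix $b$ for which Lemma 4.3 holds and $\kappa=\kappa_b$ is symmetric. Let $\eta$ be its marginal. Then $\kappa(du,dv)=\eta(du)K_u(dv)$, and $\kappa$ gives no mass to the diagonal.

**Case (a): some regular $u$ has $K_u=\delta_z$.** Then $\kappa(\{u\}\times(\mathcal P\setminus z))=0$. By symmetry, $K_v(\{u\})=0$ for $\eta$-almost every $v\ne z$. For such a regular $v$ we also have $K_u(\{v\})=0$, so $u$ and $v$ are in the same class by Lemma 4.4(i). Both $K_u$ and $K_v$ live on $\mathcal P\setminus\{u,v\}$, where they have the same null sets by (1). Hence $K_v=\delta_z$, which proves (a).

In this case, if $\int\varphi\,d\eta=0$, then $\varphi$ has mean $-\varphi(z)$ at the line other than $z$. So $\int\varphi(u)\varphi(v)\,d\kappa=-\varphi(z)^2$. This is nonpositive, and it is negative when $|\varphi|\equiv1$.

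**Case (b): no $K_u$ is a point mass.** By Lemma 4.4(i), the regular lines form one class, and there are at least two of them. By (1), the measures $c_u\,d(u,\cdot)^{-\alpha}K_u$ on the open sets $\mathcal P\setminus u$ are restrictions of one measure $M$. It is locally finite, hence finite. Thus

$$K_u(dv)=c_u^{-1}d(u,v)^\alpha M(dv),\qquad c_u=\int d(u,v)^\alpha M(dv).$$

The support of $M$ has at least two points, so $c_u$ is bounded below and $\eta'(du)=\eta(du)/c_u$ is finite. Symmetry of $\kappa$ gives $\eta'\otimes M=M\otimes\eta'$ off the diagonal.

Split $\mathcal P$ into Borel sets $A_0,A_1$ of positive $M$-measure. For $A\subseteq A_i$,

$$\eta'(A)\,M(A_{1-i})=M(A)\,\eta'(A_{1-i}).$$

So $\eta'$ is a multiple of $M$ on each part, and taking $A=A_0$ shows that the two multiples agree. Rescaling $M$ proves (b).

For the inequality, let $I(a,a')=\iint d^\alpha\,da\,da'$. We use a standard computation of the kind going back to Schoenberg (1938). For $0<\alpha\le1$ and $0\le t\le 1$, write $1-(1-t)^{\alpha/2}=\sum_{p\ge1}\beta_pt^p$, where the $\beta_p$ are positive and summable. If the signed measure $a$ has total mass zero, then

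$$I(a,a)=\begin{cases}-\sum_{p\ge1}\beta_p\big\|\int u^{\otimes2p}\,da\big\|^2,&\alpha>0,\\[3pt]-\sum_u a(\{u\})^2,&\alpha=0.\end{cases}$$

This is nonpositive. For $\alpha>0$ it vanishes only when $a=0$, and for $\alpha=0$ only when $a$ has no atoms.

Now let $\int\varphi\,d\eta=0$. Put $a=\varphi M$ and $s=a(\mathcal P)/M(\mathcal P)$. Since $I(a,M)=0$ and $I(M,M)=1$,

$$\int\varphi(u)\varphi(v)\,d\kappa=I(a,a)=I(a-sM,\,a-sM)-s^2\le0 .$$

If equality holds and $|\varphi|\equiv1$, then $s=0$ and $a\ne0$. So $\alpha=0$ and $M$ has no atoms, which gives $\kappa=M\otimes M$. □

## E. Proof of Lemma 4.6

We use induction on $k$. For $k=2$, apply Lemma 4.5 to $\varphi-\Pi\varphi$ at each $b$. This gives $\langle\varphi,T\varphi\rangle\le\langle\varphi,\Pi\varphi\rangle$ for bounded $\varphi$, and hence for all $\varphi$ by density.

Let $k\ge3$ and let $\varphi$ be bounded. Condition on $U_k=z$, and average $\varphi(\cdot,b)$ over the fibers of the projection onto $z^\perp$. By (R) and the induction hypothesis for this average,

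$$\mathbb E[\varphi(U_1,B)\varphi(U_2,B)\mid U_k]\le\mathbb E\big[\,\mathbb E[\varphi(U_1,B)\mid U_k,B]^2\ \big|\ U_k\big].$$

Taking expectations gives $\langle\varphi,T\varphi\rangle\le\|T\varphi\|^2$. So $T^2-T$ is positive semidefinite, and the spectrum of $T$ lies in $[-1,0]\cup\{1\}$. Functions of $B$ are fixed by $T$. It suffices to show that there are no other fixed vectors.

Suppose $T\varphi=\varphi$. Then $\mathbb E(\varphi(U_1,B)-\varphi(U_2,B))^2=0$, so all the $\varphi(U_i,B)$ agree almost surely. By Lemma 4.3, for almost every $b$, $\kappa_b$-almost every tuple has two properties:

- all its subspaces $W_i$ are regular;
- there is a number $c$ such that, for every $i$, $\varphi(u_i,b)=c$ and $\varphi(\cdot,b)=c$ holds $K_{W_i}$-almost everywhere.

Take two such tuples, with subspaces $W_i,W'_j$ and values $c,c'$. Form a directed bipartite graph with an arrow $W\to W'$ whenever $W,W'$ come from different tuples and $K_W(W')<1$.

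Since $\bigcap_iW_i=\bigcap_jW'_j=\{0\}$, every vertex has an outgoing arrow, so the graph has a cycle. By Lemma 4.4(i), all subspaces on this cycle are in one class. For an arrow $W\to W'$ on it, $K_W$ gives positive mass to $\mathcal P\setminus(W\cup W')$. On that set, $K_W$ and $K_{W'}$ have the same null sets by (1). Hence $c=c'$, and $\varphi$ is a function of $B$.

Finally, (2) follows by taking $\varphi(u,b)=f(u)\mathbf 1\{b\in A\}$ for arbitrary Borel sets $A$. □

## F. Proof of Corollary 4.9

The space of all subspaces of $\mathbb R^n$, identified with their orthogonal projections, is compact, and dimension is continuous on it. Take any subsequence along which $(\mathbb R\tilde h_1,\dots,\mathbb R\tilde h_k,V)$ converges in law under $D_j$, and call the limit $(U_1,\dots,U_k,V')$. The $U_i$ are i.i.d. and contained in $V'$. Moreover, $V'$ has the same distance laws as the span $V$ under $D$.

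Under $D$, the vectors $y,\tilde h_1,\dots,\tilde h_k$ are almost surely linearly independent for each fixed $y\ne0$. Hence $\Pr\{y\in V'\}=0$, and Lemma 4.1(i) gives $\dim V'=k$ almost surely.

The set of outcomes whose first entry is $\{0\}$ and whose last entry has dimension $k$ is open, and has probability zero under every $D_j$. So $U_1\ne\{0\}$ almost surely.

Suppose $U_1$ lies with positive probability in a subspace of dimension at most $k$. A minimal such subspace is nonzero, and is spanned by $U_1,\dots,U_k$ with positive probability. This contradicts $\Pr\{y\in V'\}=0$.

Therefore the $U_i$ are linearly independent and span $V'$. By Theorem 4.7, their law is the direction law of $D$. Since the subsequence was arbitrary, the claim follows. □

## G. Proof of Theorem 4.11

Let $R$ be the $r$-dimensional subspace carrying $\mu$. Clearly (c) implies (a).

**(a) implies (b).** By Lemma 4.1(i), both samplers give each subspace the same probability. Every charged subspace contains a minimal charged one, and quotients can be taken in stages. So it suffices to treat a minimal charged $S$, which lies in $R$. If $S=R$, both quotients vanish. Otherwise $s=\dim S\le k-1$.

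Almost surely, $B\perp S$ exactly when $S\subseteq V$. Thus the error laws determine the distribution of $B$ on the event $\{S\subseteq V,\ \dim V=s+1\}$. By Lemma 4.1(ii), applied in $S^\perp$, they determine the distribution $\lambda$ of the line $V\cap S^\perp$ on this event.

The measures $\mu_S$ and $\nu_S$ have the same atoms with the same masses, because these masses are differences of subspace probabilities. Away from the atoms,

$$\lambda=k\,\Pr\{\tilde h\in S\}^{k-1}\,\mu_S .$$

Indeed, two samples outside $S$ project to the same non-atom with probability zero, so exactly one sample lies outside $S$. The other $k-1\ge s$ samples span $S$ almost surely, by minimality. The same formula holds for $\nu_S$ with the same positive factor, so $\mu_S=\nu_S$.

**(b) implies (c).** Since $R$ is charged, $\nu_R=\mu_R=0$. So both samplers take values in $R$. We replace the samples from $D$ by samples from $D'$ one at a time. At each replacement, condition on the other $k-1$ samples and let $W$ be their span.

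If either sampler charges $W$, then $\mu_W=\nu_W$, so the replacement preserves the law of the span.

If neither charges $W$, then the other $k-1$ samples are linearly independent, apart from a null event. The reason is that one of them can lie in the span of the rest with positive probability only when that span is charged. Also $W\ne R$, so $k\ge r$ forces $\dim W=r-1$. Under either sampler the new vector almost surely avoids $W$, and the span equals $R$. □
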